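# How Many Supervised Steps Does Multi-Task Feature Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task feature learning minimizes an empirical error plus a squared trace norm. Its algorithm alternates a supervised step, which fits each task separately, with an unsupervised step, which updates the shared features. We ask how many supervised steps are needed when the unsupervised step may be replaced by any deterministic rule. Let there be $T\ge2$ tasks in dimension $d$, and let $n=\min(d,T)$. For the square loss and $k\le cd/\log d$, we prove that the worst-case relative error after $k$ steps is at least of order $n/(k^2\log^2(k+1))$. This holds even if every task may be given its own quadratic regularizer, and the logarithm disappears when $k\le c\sqrt d$. We then design an unsupervised step with relative error $O(n/k^2)$ for every nonnegative convex loss, with no dependence on smoothness or conditioning. For the square loss, the number of steps needed for relative error $\varepsilon\le n$ is therefore of order $\min(d,\sqrt{n/\varepsilon})$, up to a factor $\log d$.

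## 1 Introduction

Argyriou, Evgeniou and Pontil [1] showed that learning a few features common to many tasks can be cast as a convex problem. Their algorithm touches the data in only one way. Given a matrix $D$ which encodes the features, each task solves an ordinary regularization problem, such as ridge regression or an SVM. The matrix $D$ is then recomputed from the solutions. Any single-task solver can thus serve as a black box, and the natural measure of cost is the number of times that the tasks must be retrained.

No bound on this number is given in [1]. A perturbed version of the algorithm converges [2], and linear rates are known for closely related reweighting methods under a null space property [10]. Accelerated gradient methods have error $O(1/k^2)$, but they require a smooth loss and their constants depend on the data [9, 16]. Smoothing in relative scale [13] avoids such constants and leads to about $\sqrt n/\varepsilon$ steps for relative error $\varepsilon$.

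One could hope for much more, since $D$ acts as a freely chosen preconditioner. For minimizing the 1-norm under linear constraints, which is the single-task case of feature *selection*, about $d^{1/3}$ weighted least squares problems give constant accuracy [6]. Interior point methods reach high accuracy with $O(\sqrt d\log(d/\varepsilon))$ of them [14].

In this paper, we show that neither guarantee extends to feature *learning*, and we determine the correct rate. After defining the model in Section 2, we prove in Section 3 a lower bound for all deterministic methods and the square loss. When $T\ge d$, it implies that order $\sqrt d$ steps are needed for constant accuracy and order $d/\log d$ steps for accuracy $1/d$. In Section 4, we present an algorithm which needs only $O(\sqrt{n/\varepsilon})$ of the supervised steps of [1], for any nonnegative convex loss. In Section 5, we combine the two bounds and compare them with the original algorithm. Section 6 discusses related work and open questions.

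## 2 Learning through supervised steps

We first fix some notation. We write $\langle W,V\rangle=\operatorname{tr}(W^\top V)$, and $|w|$ for the Euclidean norm of a vector. The trace, operator and Frobenius norms are $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The set of positive semidefinite $d\times d$ matrices is $\mathbf S^d_+$. For $D\in\mathbf S^d_+$, we let $D^+$ be its pseudoinverse and put $\|W\|_D^2=\operatorname{tr}(W^\top DW)$. Throughout, $n=\min(d,T)$.

### 2.1 Problem formulation

Task $t$ has examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$, $i\le m$, and empirical error $\Phi_t(w)=\sum_iL(y_{ti},\langle w,x_{ti}\rangle)$. The loss $L$ is nonnegative and convex in its second argument. By Theorems 3.1 and 4.1 of [1], feature learning amounts to minimizing

$$\mathcal E(W)=\Phi(W)+\gamma\|W\|_{\rm tr}^2,\qquad \Phi(W)=\sum_{t=1}^T\Phi_t(w_t),\tag{2.1}$$

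over $W=[w_1,\dots,w_T]$, where $\gamma>0$. We denote the minimum by $\mathcal E^*$. The *relative error* of $W$ is $\mathcal E(W)/\mathcal E^*-1$.

A *query* to task $t$ is a pair $(w^\circ,D)\in\mathbb R^d\times\mathbf S^d_+$. Its *answer* is

$$w=\operatorname{argmin}\left\{\Phi_t(w)+\gamma\langle w-w^\circ,D^+(w-w^\circ)\rangle:\ w\in w^\circ+\operatorname{range}(D)\right\}.\tag{2.2}$$

For the square loss, we also reveal $\Phi_t(w)$ and $\nabla\Phi_t(w)$, so that $D=0$ gives a gradient query. In one *round*, every task receives one query. A *$k$-round method*, $k\ge1$, is a deterministic rule which chooses the queries from all previous answers and, after $k$ rounds, outputs any matrix $\hat W$. Its own computations are not restricted.

A *supervised step* is a round in which all tasks receive the same query $(0,D)$. We do not restrict the trace of $D$, since rescaling $D$ is the same as changing the regularization parameter. Our lower bound holds for arbitrary rounds, while our algorithms use only supervised steps.

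## 3 A lower bound for all deterministic methods

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $d,T\ge2$, $\gamma>0$ and $1\le k\le cd/\ln d$, and let $L$ be the square loss. For every $k$-round method there is a data set, with $k+1$ examples per task, on which*

$$\frac{\mathcal E(\hat W)}{\mathcal E^*}\ \ge\ 1+\frac{c\,n}{k^2\ln^2(k+1)}.$$

*If $k\le c\sqrt d$, the right-hand side can be replaced by $1+cn/k^2$. In both cases, a single vector fits the examples of all the tasks exactly.*

We construct the data while the method runs, adding one example per task in each round. We put $m=k+1$ and regard the output as an $m$-th round of queries $(\hat w_t,0)$. The proof uses two lemmas. The first ensures that later examples do not change earlier answers.

### 3.1 Hiding the later examples

Consider one task. Given vectors $h$ and $a_j,z_j$, $j\le m$, define

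$$q_0=-h,\qquad q_j=a_j-z_j,\qquad x_j=a_j+z_j-q_{j-1},\tag{3.1}$$

with labels $y_1=1$ and $y_j=0$ for $j>1$. Then

$$x_1+\dots+x_l=h+a_l+z_l+2\sum_{j<l}z_j.\tag{3.2}$$

Let $w^{j}$ be the answer to the $j$-th query computed from the first $j$ examples only. With just the first $j-1$ examples, the objective in (2.2) is a strictly convex quadratic on its affine domain. Up to a constant, it equals $\langle w-\bar w^j,\bar D_j^+(w-\bar w^j)\rangle$ on $\bar w^j+\operatorname{range}(\bar D_j)$, for some $\bar w^j$ and some $\bar D_j\in\mathbf S^d_+$. Both are known before $x_j$ is chosen.

**Lemma 3.2.** *Suppose that, for every $j\le m$,*

1. *$a_j$ and $z_j$ are orthogonal to $w^1,\dots,w^{j-1}$;*
2. *$a_j$ and $z_j$ are orthogonal to $\bar w^j$ and $\bar D_jq_{j-1}$;*
3. *$\langle a_j,\bar D_ja_j\rangle=\langle z_j,\bar D_jz_j\rangle$.*

*Then $w^j$ is also the answer to the $j$-th query for the full data set, with the same error and gradient.*

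**Proof.** Stationarity gives $w^j\in\bar w^j+\mathbb R\bar D_jx_j$. By conditions 2 and 3, $\langle q_j,\bar w^j\rangle=0$ and

$$\langle q_j,\bar D_jx_j\rangle=\langle a_j-z_j,\bar D_j(a_j+z_j)\rangle=0.$$

Hence $q_j\perp w^j$. Together with condition 1, this gives $x_l\perp w^j$ for all $l>j$. The later examples therefore add nonnegative terms which vanish at $w^j$, as do their gradients. $\square$

We will also use the following bound. Suppose that $T'$ of the tasks have labels $(1,0,\dots,0)$, and that $\sum_{t,j}\langle x_{tj},w_t\rangle\le\beta\|W\|_{\rm tr}$, where the sum runs over these tasks. Summing the residuals gives $T'\le\sqrt{T'm\,\Phi(W)}+\beta\|W\|_{\rm tr}$. By the Cauchy–Schwarz inequality,

$$\mathcal E(W)\ \ge\ \frac{\gamma T'^2}{\beta^2+\gamma T'm}.\tag{3.3}$$

### 3.2 Using few new dimensions in each round

To keep a common solution available, all the tasks will draw on the same $b\approx d/(4m)$ new directions in each round. When $k$ exceeds $\sqrt d$, these directions are too few to satisfy condition 1. We then correct the new vectors using old directions. The second lemma shows that these corrections can be kept from accumulating in any one direction.

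Fix a unit vector $e_0$, and put

$$b=\left\lfloor\frac{d-1}{4m}\right\rfloor,\qquad \ell=1+\frac12+\dots+\frac1m.$$

By taking $c$ small, we may assume that $b$ exceeds any fixed multiple of $\ln d$. Let $\Gamma=[\Gamma_1,\dots,\Gamma_m]$, where each block has $b$ independent standard Gaussian columns in $e_0^\perp$. Block $\Gamma_j$ is drawn in round $j$. We write $\Gamma_{\le j}=[\Gamma_1,\dots,\Gamma_j]$ and identify $\mathbb R^{jb}$ with the first $jb$ coordinates of $\mathbb R^{mb}$. Set $\kappa=1$ if $b\ge8m$, and $\kappa=194\ell^2$ otherwise.

**Lemma 3.3.** *Let $\{0\}=\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$ be subspaces of $e_0^\perp$ whose dimension grows by at most two in each round. Suppose that $\mathcal L_j$ is determined by the history of the first $j$ rounds, which is independent of the later blocks. Once $\Gamma_j$ is drawn, one can construct a subspace $\mathcal S_j\subseteq\mathbb R^b$ of codimension at most $b/4$ and a linear map $R_j:\mathbb R^b\to\mathbb R^{(j-1)b}$ such that $J_j\alpha:=(R_j\alpha,\alpha,0)\in\mathbb R^{mb}$ satisfies*

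$$\Gamma J_j\alpha\perp\mathcal L_{j-1}\quad(\alpha\in\mathcal S_j),\qquad\qquad\sum_{i\le j}J_iJ_i^\top\preceq\kappa I.\tag{3.4}$$

*The construction may abort, but its total probability of doing so in $m$ rounds is at most $3m^2e^{-b/32}$.*

**Proof.** If $b\ge8m$, take $R_j=0$ and $\mathcal S_j=(\Gamma_j^\top\mathcal L_{j-1})^\perp$.

Otherwise, in each round $j$ we also choose a unit vector $f_j\in\mathbb R^{jb}$, orthogonal to $f_1,\dots,f_{j-1}$, which all later corrections must avoid. Let $\Pi_j$ be the projection onto $\{f_1,\dots,f_j\}^\perp$, and define the quadratic form

$$\Sigma_j(y)=|\Pi_j\Gamma_{\le j}^\top y|^2,\qquad y\in\mathcal L_j.$$

*Step 1: few eigenvalues are small.* We abort unless the eigenvalues of $\Sigma_j$, in increasing order, satisfy

$$\lambda_{3i+1}(\Sigma_j)\ge ib/16\qquad\text{whenever } 3i+1\le\dim\mathcal L_j.\tag{3.5}$$

We use Gordon's theorem [7]. If $A$ is a standard Gaussian matrix with $N$ rows, $g$ is a standard Gaussian vector and $\mathcal Y$ is a closed set of unit vectors, then with probability at least $1-e^{-u^2/2}$,

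$$\min_{y\in\mathcal Y}|Ay|\ \ge\ \sqrt{N-1}-\mathbb E\max_{y\in\mathcal Y}\langle g,y\rangle-u.$$

Only the indices $1\le i<j$ matter in (3.5). Fix one, condition on the first $j-i$ rounds, and suppose that (3.5) holds for $\Sigma_{j-i}$. Put $N=ib$ and $\lambda=N/16$. Let $\mathcal Y$ consist of the unit vectors $y\in\mathcal L_{j-i}$ with $\Sigma_{j-i}(y)\le\lambda$. This set lies in the ellipsoid $\Sigma_{j-i}(y)+\lambda|y|^2\le2\lambda$. Hence, if it is nonempty,

$$\Big(\mathbb E\max_{y\in\mathcal Y}\langle g,y\rangle\Big)^2\le\sum_r\frac{2\lambda}{\lambda_r(\Sigma_{j-i})+\lambda}\le6\sum_{p=0}^{m-1}\frac{i}{p+i}\le6i\ell\le\frac N{16}.$$

Apply Gordon's theorem to $A=[\Gamma_{j-i+1},\dots,\Gamma_j]^\top$ with $u=\sqrt N/4$. Except with probability $e^{-b/32}$, we obtain

$$\Sigma_{j-i}(y)+|Ay|^2\ge\lambda|y|^2\qquad\text{for all }y\in\mathcal L_{j-i}.$$

The left-hand side equals $\Sigma_j(y)$ if $\Gamma_{\le j}^\top y$ is orthogonal to $f_{j-i+1},\dots,f_j$. Thus $\Sigma_j(y)\ge\lambda|y|^2$ on a subspace of $\mathcal L_j$ of codimension at most $2i+i$, which gives (3.5) for this $i$. By a union bound, (3.5) fails in some round with probability at most $m^2e^{-b/32}$.

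*Step 2: the correction.* Let $y_1,y_2,\dots$ be an orthonormal eigenbasis of $\Sigma_{j-1}$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The vectors $\eta_r=\Pi_{j-1}\Gamma_{\le j-1}^\top y_r$ are orthogonal, and $|\eta_r|^2=\lambda_r$. Define

$$\mathcal S_j=\{\Gamma_j^\top y_r:r\le3\}^\perp,\qquad R_j\alpha=-\sum_{r\ge4}\frac{\langle\Gamma_j^\top y_r,\alpha\rangle}{\lambda_r}\,\eta_r.$$

For $\alpha\in\mathcal S_j$ and every $r$, we have $\langle\Gamma J_j\alpha,y_r\rangle=\langle R_j\alpha,\eta_r\rangle+\langle\alpha,\Gamma_j^\top y_r\rangle=0$. This is the first part of (3.4).

We abort if $|\Gamma_j^\top y_r|^2>2b$ for some $r$. By the chi-square tail bound, this has total probability at most $2m^2e^{-b/8}$. Otherwise, (3.5) gives

$$\|R_j\|_F^2\le\sum_{r\ge4}\frac{2b}{\lambda_r}\le96\ell.$$

*Step 3: the corrections do not accumulate.* Let $\Lambda_j=\sum_{i\le j}R_iR_i^\top$. Choose $f_j\in\mathbb R^{jb}$ to be a top eigenvector of $\Lambda_j$ on $\{f_1,\dots,f_{j-1}\}^\perp$. The ranges of all later maps $R_l$ are orthogonal to $f_j$. By induction, $f_j$ is therefore an eigenvector of every $\Lambda_l$, $l\ge j$, always with the same eigenvalue.

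Let $\pi_i(j)$ be the mean of the $i$ largest eigenvalues of $\Lambda_j$ on $\{f_1,\dots,f_{j-1}\}^\perp$, with $\pi_i(0)=0$. Passing from $j-1$ to $j$ removes the largest eigenvalue and adds a positive semidefinite matrix of trace at most $96\ell$. By Ky Fan's inequality,

$$\pi_i(j)\le\pi_{i+1}(j-1)+96\ell/i.$$

Iterating gives $\pi_1(j)\le96\ell^2$ for all $j$, and so $\Lambda_j\preceq96\ell^2I$. Finally, $\sum_{i\le j}J_iJ_i^\top\preceq2\Lambda_j+2I\preceq\kappa I$. $\square$

### 3.3 The hard data set

**Proof of Theorem 3.1.** Multiplying all inputs and labels by a constant is equivalent to rescaling $\gamma$, so we may take $\gamma=d^{-2}$. We use $T'=2\lfloor n/2\rfloor$ tasks, arranged in pairs, and give zero data to the others. The examples have the form (3.1), with

$$h=\sigma e_0,\qquad\sigma^2=C_0\kappa m/T',$$

where $C_0\ge1$ is an absolute constant fixed below. In each pair, one task uses $(a_j,z_j)$ and the other uses $(a_j,-z_j)$.

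*Round $j$.* For each pair, let $\mathcal L_{j-1}$ be spanned by the projections onto $e_0^\perp$ of its earlier answers, and apply Lemma 3.3. Put $\tilde\Gamma=\Gamma/\sqrt{d-1}$. We will choose a unit vector $v_j\in\mathbb R^b$ common to all pairs. For each pair, we will take

$$a_j=\tilde\Gamma J_j\alpha_j,\qquad z_j=\tilde\Gamma J_j\zeta_j,\qquad\alpha_j,\zeta_j\in\mathcal S_j.$$

Condition 1 of Lemma 3.2 then holds for both tasks. We restrict $\mathcal S_j$ by five linear equations. Four of them give condition 2 for the two tasks, and the fifth is $\langle R_j\alpha,(v_1,\dots,v_{j-1})\rangle=0$.

For condition 3, recall that a quadratic form on a Euclidean space of dimension $p$ is a multiple of $|\cdot|^2$ on some subspace of dimension $\lfloor p/2\rfloor$. Indeed, pair the eigenvectors of the $i$-th largest and $i$-th smallest eigenvalues, and choose in each of these planes a unit vector on which the form equals the median eigenvalue. We apply this fact twice, to the forms $\alpha\mapsto\|\tilde\Gamma J_j\alpha\|^2_{\bar D_j}$ of the two tasks. The result is a subspace $\mathcal S$ with

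$$\dim\mathcal S\ge\lfloor(3b/4-5)/4\rfloor\ge b/6+1,$$

in which any two vectors of equal length satisfy all three conditions.

Let $P_{\mathcal S}$ be the projection onto $\mathcal S$. For a uniformly random unit vector $v$, the probability that $|P_{\mathcal S}v|^2<1/8$ is exponentially small in $b$ [15]. As there are at most $d$ pairs, some unit vector $v_j$ has $|P_{\mathcal S}v_j|^2\ge1/8$ for all of them. For each pair, set

$$\alpha_j=\frac{P_{\mathcal S}v_j}{|P_{\mathcal S}v_j|^2},\qquad\zeta_j=\frac{|\alpha_j|}{\sqrt r}\sum_{i=1}^r\pm\,\omega_i.$$

Here $\omega_1,\dots,\omega_r$ is an orthonormal basis of $\mathcal S\cap v_j^\perp$, and all signs are independent and uniform. Then $|\zeta_j|^2=|\alpha_j|^2\le8$ and $r\ge b/6$. By Lemma 3.2, all answers are correct for the final data set. Moreover, with $\bar v=(v_1,\dots,v_m)$,

$$\langle J_j\alpha_j,\bar v\rangle=1,\qquad\langle J_j\zeta_j,\bar v\rangle=0.\tag{3.6}$$

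*Fixing the randomness.* Let $\Xi$ have one column $\sum_{j<m}J_j\zeta_j$ for each pair. If the construction aborts, we omit all terms from that round on. Conditionally on everything that precedes its signs,

$$\mathbb E\exp\langle\xi,\zeta_j\rangle\le\exp(24|\xi|^2/b).$$

The second bound in (3.4) holds surely for the terms retained. Hence the usual exponential supermartingale gives, for fixed unit vectors $x,y$,

$$\mathbb E\exp(\lambda\langle x,\Xi y\rangle)\le\exp(24\kappa\lambda^2/b).$$

It follows that $\langle x,\Xi y\rangle>\sqrt{288\kappa d/b}$ with probability at most $e^{-3d}$. Take $1/4$-nets of the two spheres, which give at most $9^d$ pairs $(x,y)$. Except with probability $9^de^{-3d}$, we obtain $\|\Xi\|_{\rm op}^2\le1152\kappa d/b$.

Since $mb\le(d-1)/4$, the singular values of $\tilde\Gamma$ lie in $[1/4,2]$ except with probability $2e^{-(d-1)/32}$ [4]. The probability that some pair aborts is at most $3d^3e^{-b/32}$. These three probabilities sum to less than one, so we may fix an outcome which avoids all three events. Because the method is deterministic, it makes exactly the simulated queries on the resulting data set.

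*The output.* Let $Z$ be the $d\times T'$ matrix whose columns are the sums $\sum_{j<m}z_j$ of the individual tasks. Up to their order, $Z=[\tilde\Gamma\Xi,-\tilde\Gamma\Xi]$. As $d/b\le5m$, a suitable absolute constant $C_0$ ensures that $4\|Z\|_{\rm op}^2\le C_0\kappa m=\sigma^2T'$. We also have $e_0^\top Z=0$ and, by the pairing, $Z\mathbf 1=0$. Therefore

$$\|\sigma e_0\mathbf 1^\top+2Z\|_{\rm op}=\max\big(\sigma\sqrt{T'},\,2\|Z\|_{\rm op}\big)=\sigma\sqrt{T'}.$$

In round $m$ we have $\bar w^m=\hat w_t$, so $a_m$ and $z_m$ are orthogonal to $\hat w_t$. By (3.2), inequality (3.3) applies to $\hat W$ with $\beta=\sigma\sqrt{T'}$. Thus

$$\mathcal E(\hat W)\ge\frac{\gamma T'}{\sigma^2+\gamma m}.$$

*The optimum.* Let $u\in e_0^\perp$ be the shortest solution of $\tilde\Gamma^\top u=\bar v$. Then $|u|^2\le1/\rho$, where $\rho=1/(16m)$. By (3.6), $\langle a_j,u\rangle=1$ and $\langle z_j,u\rangle=0$ in every task. Hence

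$$w^*=\frac{\sigma e_0+\rho u}{\sigma^2+\rho}$$

has inner product one with every partial sum (3.2), and so it fits every example. Using $w^*$ for the $T'$ tasks and zero for the others gives $\mathcal E^*\le\gamma T'|w^*|^2\le\gamma T'/(\sigma^2+\rho)$.

Finally, $\gamma m\le\min(\sigma^2,\rho/2)$, so

$$\frac{\mathcal E(\hat W)}{\mathcal E^*}\ge\frac{\sigma^2+\rho}{\sigma^2+\gamma m}\ge1+\frac{\rho}{4\sigma^2}=1+\frac{T'}{64C_0\kappa m^2}.$$

Both bounds follow, since $\kappa=O(\ln^2(k+1))$, and $\kappa=1$ when $k\le c\sqrt d$. $\square$

## 4 Learning algorithm

We now show that the rate $n/k^2$ is attained by changing only the unsupervised step. The update in [1] sets $D$ proportional to $(WW^\top)^{1/2}$. Our update applies a similar formula at an extrapolated point and adds a matrix which remembers the recently active features. That memory is a running average $K_j$, from which we form

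$$N_j=(I-K_j)^{-1}-I.$$

The parameters, whose constants we have not optimized, are

$$\tau_j=\frac4{j+23},\qquad\delta_j=1120\,n\tau_j^2,\qquad\theta_j=\frac1{1+\delta_j},\qquad\mu_j=5\tau_j^2\theta_j.$$

The sequence $\theta_j$ increases, and the other three decrease. Direct calculation gives $\tau_j\le1/6$ and, for $j\ge2$,

$$(1-\tau_j)\tau_{j-1}\le\tau_j,\qquad(1-\tau_j)\delta_{j-1}\le(1-\tau_j/2)\delta_j,\qquad(1-\tau_j)\mu_{j-1}\le\mu_j.\tag{4.1}$$

---

**Algorithm 1** (*Accelerated Feature Learning*)

**Initialization:** set $K_0=K_1=C_1=0$, $Z_1=0$ and $D_1=2\mu_1I$. Obtain $W_1$ by a supervised step with $D_1$.

**for** $j=2,\dots,k$ **do**

1. Set $V_{j-1}=2\theta_{j-1}(I+N_{j-1})Z_{j-1}$ and $Y=(1-\tau_j)W_{j-1}+\tau_jV_{j-1}$.
2. Compute $K_j$, $C_j$ and $D_j$ from $K_{j-1}$ and $Y$, as in Lemma 4.2.
3. Obtain $W_j$ by a supervised step with $D_j$.
4. Set $Z_j=(1-\tau_j)Z_{j-1}+\tau_jD_j^{-1}(W_j-Y)$.

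**Output:** $W_k$

---

**Theorem 4.1.** *For every nonnegative convex loss, every data set, every $\gamma>0$ and every $k\ge1$, Algorithm 1 satisfies*

$$\mathcal E(W_k)\le(1+6\delta_k)\,\mathcal E^*=\big(1+O(n/k^2)\big)\,\mathcal E^*.$$

The proof needs three lemmas. The first defines the unsupervised step, which consists of a concave maximization and a search over one scalar. Its hypothesis holds in every round by induction.

**Lemma 4.2.** *Suppose that $0\preceq K_{j-1}\preceq\theta_jI$ and $\operatorname{tr}K_{j-1}\le\theta_jn$. For every $Y\in\mathbb R^{d\times T}$ there are $s\ge0$, $C_j\in\mathbf S_+^d$ and $Q\in\mathbb R^{d\times T}$ with $\|Q\|_{\rm op}\le1$ such that the matrices*

$$P_j=QQ^\top,\qquad K_j=(1-\tau_j)K_{j-1}+\tau_j\theta_jP_j,\qquad D_j=\mu_j(2I+N_{j-1}+N_j)+C_j$$

*satisfy*

$$sD_jQ=Y,\qquad\langle C_j,P_j\rangle=\operatorname{tr}C_j,\qquad\operatorname{tr}C_j+5\tau_j^2\operatorname{tr}(N_{j-1}+N_j)\le1.\tag{4.2}$$

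*If $s>0$, the last relation is an equality and $\operatorname{tr}C_j\ge1/2$. Moreover, $0\preceq K_j\preceq\theta_jI$ and $\operatorname{tr}K_j\le\theta_jn$.*

**Proof.** The bounds on $K_j$ hold for every admissible $Q$. They imply that $\operatorname{tr}N_j\le\theta_jn/(1-\theta_j)=n/\delta_j$, and the same holds for $N_{j-1}$. Hence $5\tau_j^2\operatorname{tr}(N_{j-1}+N_j)\le1/112$.

If $Y=0$, take $s$, $Q$ and $C_j$ to be zero. Otherwise, for $s>0$, let $Q$ maximize

$$\frac2s\langle Q,Y\rangle-\mu_j\|Q\|^2_{I+N_{j-1}}+\frac{\mu_j}{\tau_j\theta_j}\ln\det\big(I-(1-\tau_j)K_{j-1}-\tau_j\theta_jQQ^\top\big)$$

subject to $\|Q\|_{\rm op}\le1$. This function is strongly concave, so $Q$ is unique and continuous in $s$. Half of its gradient is

$$X=Y/s-\mu_j(2I+N_{j-1}+N_j)Q.$$

Optimality means that $\langle X,Q\rangle=\|X\|_{\rm tr}$. Thus $Q^\top u=v$ for each pair $(u,v)$ of singular vectors of $X$ with a positive singular value. With $C_j=(XX^\top)^{1/2}$, we obtain $C_jQ=X$ and the first two relations in (4.2).

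As $s\to\infty$, both $Q$ and $C_j$ tend to zero. As $s\to0$, $\operatorname{tr}C_j$ tends to infinity. Some $s$ therefore gives equality in the third relation. $\square$

The second lemma shows that the squared trace norm lies above its affine minorants by a quadratic term. The algorithm accumulates these terms and uses them as a metric.

**Lemma 4.3.** *If $s\ge0$ and $\|Q\|_{\rm op}\le1$, then for every $W$,*

$$2s\langle Q,W\rangle\le\|W\|_{\rm tr}^2+s^2-\tfrac12\|W\|^2_{I-QQ^\top}.$$

**Proof.** We may assume that $W\ne0$. Let $W=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition. Put $S=I-QQ^\top$, $w=\sum_i\sigma_i$ and $q=\sum_i\sigma_i\langle u_i,Su_i\rangle/w\in[0,1]$. Since $2\langle u_i,Qv_i\rangle\le1+|Q^\top u_i|^2$, we have $2\langle Q,W\rangle\le w(2-q)$. Also $\|W\|_S^2\le qw^2$. The claim follows from

$$w^2+s^2-sw(2-q)=(w-s)^2+qsw\ge q(w^2-sw+s^2)\ge\tfrac34qw^2.\qquad\square$$

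The third lemma bounds the cost of changing the features from one round to the next.

**Lemma 4.4.** *In every round $j\ge2$ with $s>0$,*

$$\tau_j+\langle(1-\tau_j)D_{j-1}-D_j,\,P_j\rangle\le14\,\tau_j\mu_jn.$$

**Proof.** Write $\tau,\theta,\mu,P$ for the quantities with index $j$, and let $S=I-\theta P$. Since $5\tau_i^2=\mu_i/\theta_i$, the relations (4.2) give

$$\langle D_j,P\rangle=2\mu\operatorname{tr}P+1-\frac\mu\theta\langle N_j+N_{j-1},S\rangle,$$

$$\langle D_{j-1},P\rangle\le2\mu_{j-1}\operatorname{tr}P+1-\frac\mu\theta\langle N_{j-1}+N_{j-2},S\rangle.$$

The second line also uses $P\preceq I$, $\mu_{j-1}\ge\mu$ and $\theta_{j-1}\le\theta$. Put $M=N_{j-1}-N_{j-2}$. By (4.1), it suffices to show that

$$\langle N_j-(1-2\tau)N_{j-1},S\rangle+(1-\tau)\langle M,S\rangle\le14\tau\theta n.\tag{4.3}$$

We first bound the term with $M$, which vanishes if $j=2$. For $j>2$, simultaneous diagonalization of $I-K_{j-1}$ and $I-K_{j-2}$ shows that $M$ has the same inertia as $K_{j-1}-K_{j-2}$. This difference is at most $\tau_{j-1}\theta_{j-1}P_{j-1}$, so $M$ has at most $n$ positive eigenvalues. Furthermore,

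$$I-K_{j-1}\succeq(1-\tau_{j-1}\theta_{j-1})(I-K_{j-2}),$$

which gives $M\preceq\tau_{j-1}\theta_{j-1}(I+N_{j-1})$. Summing the positive eigenvalues of $S^{1/2}MS^{1/2}$ and using (4.1), we obtain

$$(1-\tau)\langle M,S\rangle\le\tau\theta n+\tau\langle N_{j-1},S\rangle.\tag{4.4}$$

Next, let $x_1,\dots,x_d>0$ be the eigenvalues of $(I-K_{j-1})^{-1}S$. Since $I-K_j=(1-\tau)(I-K_{j-1})+\tau S$ and $\operatorname{tr}S\ge d-\theta n$,

$$\langle N_j-(1-3\tau)N_{j-1},S\rangle\le3\tau\theta n+\sum_i\varphi(x_i),\qquad\varphi(x)=\tau(x-1)\Big(3-\frac{x}{1-\tau+\tau x}\Big).$$

As $\tau\le1/6$, we have $\varphi(x)\le0$ outside $[1,5]$. On that interval, $\varphi(x)\le2\tau(x-1)\le10\tau(1-1/x)$. Because $S\preceq I$, the numbers $1-1/x_i$ are bounded by the correspondingly ordered eigenvalues of $K_{j-1}$. Hence $\sum_i\varphi(x_i)\le10\tau\theta n$. Together with (4.4), this proves (4.3). $\square$

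**Proof of Theorem 4.1.** Dividing the loss by $\gamma$ does not change the iterates, so we take $\gamma=1$. Let $W^*$ minimize $\mathcal E$, and note that $\|W^*\|_F^2\le\mathcal E^*$. Define

$$F_j=\Phi(W_j)+\|W_j\|^2_{D_j^{-1}},\qquad B_j=(I-K_j)/\theta_j,\qquad\Theta_j=\tfrac12\|V_j-W^*\|^2_{B_j},$$

where $V_j=2B_j^{-1}Z_j$, as in the algorithm. We prove by induction that

$$\Psi_j:=F_j-\mathcal E^*+\Theta_j\le5\delta_j\mathcal E^*.\tag{4.5}$$

For $j=1$, we have $F_1\le\Phi(W^*)+\|W^*\|_F^2/(2\mu_1)$ and $V_1=0$. Thus $\Psi_1\le4.1(1+\delta_1)\mathcal E^*$, which is enough since $\delta_1>31$.

Now let $j\ge2$, and omit the index $j$ from $\tau,\delta,\theta,\mu,P,D$. Put

$$G=D^{-1}W_j,\qquad H=D^{-1}Y=sQ,\qquad\Delta=G-H.$$

*The objective.* Optimality in the supervised step gives $-2G\in\partial\Phi(W_j)$. Let

$$U=(1-\tau)W_{j-1}+\tau W^*=Y+\tau(W^*-V_{j-1}).$$

Then

$$\begin{aligned}F_j&\le\Phi(U)+2\langle G,U\rangle-\|G\|_D^2\\&=\Phi(U)+2\langle H,U\rangle-\|H\|_D^2-\|\Delta\|_D^2+2\tau\langle\Delta,W^*-V_{j-1}\rangle.\end{aligned}$$

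We bound $\Phi(U)$ by convexity and $2\langle H,W^*\rangle$ by Lemma 4.3. We also use $2\langle H,W_{j-1}\rangle\le\|W_{j-1}\|^2_{D_{j-1}^{-1}}+\|H\|^2_{D_{j-1}}$. The resulting coefficient of $s^2$ is the quantity in Lemma 4.4. Therefore

$$\begin{aligned}F_j-\mathcal E^*\le{}&(1-\tau)(F_{j-1}-\mathcal E^*)+14\tau\mu ns^2-\|\Delta\|_D^2\\&+2\tau\langle\Delta,W^*-V_{j-1}\rangle-\tfrac\tau2\|W^*\|^2_{I-P}.\end{aligned}\tag{4.6}$$

*The distance.* We have

$$B_j-(1-\tau)B_{j-1}=\tau(I-P+\delta I)-(1-\tau)(\delta_{j-1}-\delta)(I-K_{j-1}).$$

Since $\delta\ge(1-\tau)\delta_{j-1}$, this matrix lies between $0$ and $\tau(I-P+\delta I)$. Expand

$$\Theta_j=2\|Z_j\|^2_{B_j^{-1}}-2\langle Z_j,W^*\rangle+\tfrac12\|W^*\|^2_{B_j},\qquad Z_j=(1-\tau)Z_{j-1}+\tau\Delta.$$

In the first term we use $B_j^{-1}\preceq B_{j-1}^{-1}/(1-\tau)$, together with

$$\frac{2\tau^2}{1-\tau}B_{j-1}^{-1}\preceq\frac\mu2(I+N_{j-1})\preceq\frac12D.$$

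This gives

$$\Theta_j\le(1-\tau)\Theta_{j-1}+2\tau\langle\Delta,V_{j-1}-W^*\rangle+\tfrac12\|\Delta\|_D^2+\tfrac\tau2\|W^*\|^2_{I-P}+\tfrac{\tau\delta}2\mathcal E^*.\tag{4.7}$$

*The induction step.* Adding (4.6) and (4.7), we obtain

$$\Psi_j\le(1-\tau)\Psi_{j-1}+14\tau\mu ns^2-\tfrac12\|\Delta\|_D^2+\tfrac{\tau\delta}2\mathcal E^*.$$

By Lemma 4.2, $s^2/2\le\|H\|_D^2\le2F_j+2\|\Delta\|_D^2$. Moreover, $56\mu n=\delta\theta/4\le\min(1,\delta)/4$. We may assume that $\Psi_j>0$. Using $F_j\le\mathcal E^*+\Psi_j$, the induction hypothesis and (4.1), we get

$$\Big(1-\frac\tau4\Big)\Psi_j\le(1-\tau)\Psi_{j-1}+\frac{3\tau}4\delta\mathcal E^*\le\Big(5-\frac{7\tau}4\Big)\delta\mathcal E^*\le\Big(1-\frac\tau4\Big)5\delta\mathcal E^*.$$

This proves (4.5).

Finally, let $O$ be the partial isometry in the polar decomposition of $W_k$. By (4.2), $D_k-2\mu_kI$ is positive semidefinite with trace at most one. Hence

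$$\|W_k\|_{\rm tr}^2=\langle O,W_k\rangle^2\le\|O\|^2_{D_k}\|W_k\|^2_{D_k^{-1}}\le(1+2\mu_kn)\|W_k\|^2_{D_k^{-1}}.$$

Since $2\mu_kn=\delta_k\theta_k/112$, we conclude that $\mathcal E(W_k)\le(1+2\mu_kn)(1+5\delta_k)\mathcal E^*\le(1+6\delta_k)\mathcal E^*$. $\square$

## 5 Consequences for the square loss

**The number of steps.** Let $k(\varepsilon)$ be the least number of supervised steps with which a deterministic method guarantees relative error at most $\varepsilon$ on all data sets with the given $d$ and $T$.

**Corollary 5.1.** *For the square loss, $d,T\ge2$ and $0<\varepsilon\le n$,*

$$\frac{c}{\ln d}\,\min\Big(d,\sqrt{n/\varepsilon}\Big)\ \le\ k(\varepsilon)\ \le\ C\min\Big(d,\sqrt{n/\varepsilon}\Big),$$

*where $c,C>0$ are absolute constants. If $\varepsilon\ge n/d$, the factor $\ln d$ can be omitted. The same bounds hold if arbitrary rounds are allowed.*

**Proof.** In view of Theorems 3.1 and 4.1, we only need to solve the problem exactly in $d+1$ supervised steps. Write $\Phi_t(w)=\langle w,A_tw\rangle-2\langle b_t,w\rangle+\text{const}$. The step with $D=I$ returns $w_t^0=(A_t+\gamma I)^{-1}b_t$. If $w_t^0=0$, then $b_t=0$, and setting column $t$ to zero increases neither term of (2.1).

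Choose a basis $u_1,\dots,u_d$ with $\langle u_i,w_t^0\rangle\ne0$ for all $i$ and all remaining tasks. The step with $D^{-1}=I+u_iu_i^\top$ returns $w_t^i$ satisfying

$$(A_t+\gamma I)(w_t^i-w_t^0)=-\gamma\langle u_i,w_t^i\rangle u_i.$$

Here $\langle u_i,w_t^i\rangle\ne0$, since otherwise $w_t^i=w_t^0$, contrary to the choice of $u_i$. The answers therefore determine $(A_t+\gamma I)^{-1}u_i$ for every $i$, and hence $A_t$ and $b_t$. $\square$

Thus, for $T\ge d$, reaching relative error $1/d$ costs as much, up to a logarithm, as recovering the error functions of all the tasks.

**The original update.** The algorithm of [1] starts from $D=I/d$ and never enlarges the range of $D$, a fact already noted in [2]. The following instance of (3.1) shows what this can cost. Let $e_1,\dots,e_T,u,v$ be an orthonormal basis of $\mathbb R^{T+2}$, and let $\gamma\le1/T$. Give task $t$ the two examples

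$$(e_t+u,\ 1),\qquad(e_t-u+v,\ 0).$$

The two inputs are orthogonal, so the first step returns multiples of $e_t+u$. All later iterates are therefore orthogonal to $v$. The inputs sum to $2e_t+v$, so (3.3) applies with $\beta=2$ and gives $\mathcal E\ge\gamma T^2/6$ for every iterate. On the other hand, $u+v$ fits all the examples, so $\mathcal E^*\le2\gamma T$. The original update thus stays a factor $T/12$ above the optimum forever, whereas Algorithm 1 comes within a factor two in $O(\sqrt T)$ steps.

## 6 Conclusion

For the square loss and deterministic methods, we have determined up to a factor $\log d$ how many times the tasks must be retrained in multi-task feature learning. A new unsupervised step gives relative error $O(n/k^2)$. Task-specific metrics, proximal centers and gradients can reduce the worst-case number of rounds by at most a logarithmic factor.

The closest lower bound for reweighting that we know is due to Kümmerle, Masak and Stöger [10]. It shows that a single step with the standard one-sided weights may make little progress. Theorem 3.1 concerns whole runs and every deterministic choice of weights. Resisting oracles and chains of quadratics go back to [11, 12], and they were developed for distributed and proximal methods in [3, 17]. Those results assume a span condition or Euclidean proximal steps. Here the method chooses arbitrary metrics, and the number of rounds may be nearly linear in the dimension. Step 3 of Lemma 3.3 is a matrix version of the cup game argument of Dietz and Sleator [5].

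Algorithm 1 combines Nesterov's estimate sequences [12] with an accumulation of quadratic lower bounds, in the spirit of the online Newton step [8]. To our knowledge, it gives the first $O(1/k^2)$ relative error bound for (2.1) which needs no smoothness of the loss and has no constant depending on the data. We have counted only supervised steps, and we make no claim about running time in practice.

Several questions remain open. Our lower bound does not cover randomized methods, and we do not know whether its logarithmic factor is necessary. It would also be interesting to know whether losses such as the hinge loss require many more than $d$ steps at high accuracy.

## References

[1] A. Argyriou, T. Evgeniou and M. Pontil. Multi-task feature learning. NIPS 2006.

[2] A. Argyriou, T. Evgeniou and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73: 243–272, 2008.

[3] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS 2015.

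[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[5] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. Proc. of STOC 1987.

[6] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. Proc. of ICML 2019.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 1988.

[8] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69: 169–192, 2007.

[9] S. Ji and J. Ye. An accelerated gradient method for trace norm minimization. Proc. of ICML 2009.

[10] C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

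[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] Y. Nesterov. Unconstrained convex minimization in relative scale. *Mathematics of Operations Research*, 34: 180–193, 2009.

[14] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40: 59–93, 1988.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] J. Wang, M. Kolar and N. Srebro. Distributed multi-task learning with shared representation. arXiv:1603.02185, 2016.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS 2016.
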